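# A DICHOTOMY FOR THE DEPTH OF ANNEALING LANDSCAPES

Claude

*Autonomous unpublished manuscript*

Hajek showed that logarithmic cooling succeeds exactly when its constant is at least the depth of the deepest nonglobal local minimum, and he noted that this depth is at most one for matching problems of any size. We ask which problems behave like matching. We consider sums of real-valued local costs from a fixed finite family, with boundedly many occurrences of each of the $n$ variables and arbitrary bounded costs on single variables. Only two behaviors occur, and a condition called fan-out separates them.

Without fan-out, states more than $\epsilon n$ above the optimum have depth bounded independently of $n$, and annealing has expected error at most $\epsilon n$ after $O(n)$ steps from any initial state. With fan-out, some states have linear error and linear depth, annealing started there at low temperature is trapped for exponential time, and no instance-independent neighborhood system of subexponential size removes such states. For rational Boolean families that are not entirely submodular, fan-out also makes approximation NP-hard. Within that class, unless P = NP, annealing is therefore an additive approximation scheme whenever a polynomial-time one exists. For Boolean functions of at most three arguments, we give an explicit test and show that Hajek's constant itself is either bounded or linear.

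## 1. Introduction.

Fix a finite set $D$ with at least two elements, a finite family $\Gamma$ of functions $f:D^{r(f)}\to\mathbb R$, and an integer $q\ge2$. An *instance* with $n$ variables is a function on $D^n$ of the form

$$V(x)=\sum_{i=1}^n u_i(x_i)+\sum_j f_j\big(x_{i(j,1)},\dots,x_{i(j,r(f_j))}\big),\qquad f_j\in\Gamma. \tag{1.1}$$

The terms of the second sum are called *constraints*, and their argument positions are called *slots*. Each variable may fill at most $q$ slots. The *unary costs* $u_i:D\to\mathbb R$ are arbitrary, and the *weight* of the instance is $\max_i(\max u_i-\min u_i)$. We write $V^*$ for the minimum of $V$, $|x-y|$ for Hamming distance, and $\sigma=\max_{f\in\Gamma}(\max f-\min f)$.

One step of the annealing process $(X_t)$ at temperature $T$ picks a variable and a value in $D$, both uniformly. It moves from the current state $x$ to the resulting state $y$ with probability $\exp(-[V(y)-V(x)]^+/T)$. We group the steps into *sweeps* of length $n$, and use temperature $T_j$ during sweep $j$. Throughout, $T_1\ge T_2\ge\dots>0$.

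The *depth* of a nonoptimal state $x$ is the least $E\ge0$ for which some sequence of single-variable changes leads from $x$ to a state of lower cost without exceeding the cost $V(x)+E$. Set

$$d^*_\epsilon=\max\{\text{depth of }x:\ V(x)>V^*+\epsilon n\},\qquad d^*=d^*_0,$$

with $\max\varnothing=0$.

Hajek [6] proved that the schedule $c/\log(t+1)$ brings the process to the global minima in probability if and only if $c\ge d^*$. The use of this theorem on large problems depends on how the depth grows with $n$. Hajek pointed out that for maximum matching it does not grow at all. We determine which problems share the good behavior of matching, and show that all the others are as bad as possible.

Call a variable a *port* if it fills at most one slot.

*Fan-out*: The pair $(\Gamma,q)$ *fans out* if some instance has exactly two minimizers, and these differ in at least three ports.

Such an instance can pass one bit of information in three directions. An alternating path in a matching problem passes it in only two.

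**THEOREM 1.** (a) *Suppose that $(\Gamma,q)$ does not fan out. For each $W$ there is a constant $C$ such that all instances of weight at most $W$ with $n\ge2$ satisfy*

$$d^*_\epsilon\le e^{C/\epsilon}\quad(0<\epsilon\le1),\qquad d^*\le Cn/\log n. \tag{1.2}$$

*For each $W$ and $\epsilon>0$ there is also a constant $c$, independent of $n$, such that if*

$$\sum_{j\le m:\ T_j\le 1/c}\exp(-c/T_j)\ge c, \tag{1.3}$$

*then $E[V(X_t)]\le V^*+\epsilon n$ for all such instances, all initial states and all $t\ge mn$.*

(b) *Suppose that $(\Gamma,q)$ fans out. There are positive constants $W,\delta,T_0$ such that the following hold for all large $n$.*

(i) *Some instance of weight at most $W$ has a state $\alpha$ with $V(\alpha)>V^*+\delta n$ and depth greater than $\delta n$. If $X_0=\alpha$ and $T_1\le T_0$, then with probability at least $1-e^{-n/2}$ we have $V(X_t)\ge V(\alpha)$ for all $t\le e^{n/2}$.*

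(ii) *Let $(N(x):x\in D^n)$ be any neighborhood system with $|N(x)|\le e^{\delta n}$. Some instance of weight at most $W$ has a state $\alpha$ with $V(\alpha)>V^*+\delta n$ from which moves in $N$ cannot reach a lower state without exceeding the cost $V(\alpha)+\delta n$.*

For Boolean variables, the failure in part (b) is usually shared by all efficient algorithms. Recall that $f$ is submodular if $f(x\wedge y)+f(x\vee y)\le f(x)+f(y)$. When every member of $\Gamma$ is submodular, $V$ can be minimized in polynomial time [5].

**THEOREM 2.** *Let $D=\{0,1\}$, let $\Gamma$ be rational-valued, and suppose that some member of $\Gamma$ is not submodular. If $(\Gamma,q)$ fans out, then for some $W$ and $\delta>0$ it is NP-hard to estimate $V^*$ within $\delta n$ on rational instances of weight at most $W$.*

Thus every rational Boolean family is submodular, or is approximated to within $\epsilon n$ by annealing in linear time, or is NP-hard to approximate.

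In two classes of problems we can bound $d^*$ itself by a constant. Given $x,y$ and a set $U$ of positions, let $x^U$ and $y^U$ be obtained by exchanging the entries of $x$ and $y$ on $U$. Call $f$ *pairable* if, for all $x$ and $y$, the positions where they differ can be partitioned into blocks of size one or two so that

$$f(x^U)+f(y^U)\le f(x)+f(y)\quad\text{for every union $U$ of blocks.} \tag{1.4}$$

For a point $a\in\{0,1\}^3$, write $\bar a$ for the opposite point.

**THEOREM 3.** *Let $q=2$.*

(a) *If every member of $\Gamma$ is pairable, then $d^*\le4\sigma$ for every instance.*

(b) *Let $D=\{0,1\}$ and let every member of $\Gamma$ have at most three arguments. Then $(\Gamma,2)$ fans out if and only if some ternary $f\in\Gamma$ and some $a$ satisfy*

$$f(a)+f(\bar a)<\min\Big\{\min_{b\ne a,\bar a}\big[f(b)+f(\bar b)\big],\ \ \tfrac12\sum_{b\text{ even}}f(b),\ \ \tfrac12\sum_{b\text{ odd}}f(b)\Big\}, \tag{1.5}$$

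*where parity refers to the number of ones. If there are no such $f$ and $a$, then $d^*\le16\sigma$ for every instance.*

**REMARKS.** (1) The schedule $T_j=c/\log(j+1)$ satisfies (1.3) with $m$ independent of $n$, and so does the constant temperature $1/c$. The single schedule $T_j=(\log(j+1))^{-1/2}$ serves for every $\epsilon$, every $W$ and every family without fan-out.

(2) Earlier results on annealing for large problems treat particular problems or particular graphs. Sasaki and Hajek [16] and Jerrum and Sinclair [8] obtained near-maximum matchings in polynomial time. Kern [10] studied the depths of several specific problems, and Chen et al. [2] proved lower bounds for independent sets. Skachkov and Dorn [19] showed that the Metropolis process gives approximation schemes on minor-free graphs. Here the graph is restricted only by its degrees, and all finite families of costs are classified. Our passage from local improvements to running time in §3.2 uses the method of locally stationary distributions of Liu et al. [12]. Part (b)(ii) is in the spirit of the lower bound of Savage, Weiner and Bagchi [17] on exact neighborhoods.

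(3) The idea of separating problems with $q=2$ by their ability to simulate fan-out is due to Feder [3], who considered feasibility; see also [9]. McQuillan [13] used it for approximate counting. Dichotomies without a bound on occurrences are known for connectivity of solution sets [4] and for the complexity of exact optimization [20]. Lee, Sviridenko and Vondrák [11] proved that local search approximates unweighted matroid matching, using the exchange axiom. The main new step here is Theorem 4, which produces short improving moves for general costs from the absence of fan-out alone.

(4) Several questions are left open. Outside the cases of Theorem 3, the absence of fan-out is only shown to give $d^*=O(n/\log n)$; we do not know whether $d^*$ is then always bounded. We have no general procedure for deciding fan-out. The time bound in (b)(i) concerns a chosen initial state and a low initial temperature, and does not cover a hot start. Finally, the constants in (a) grow very quickly with $1/\epsilon$.

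**EXAMPLES.** (1) When $q=2$, the variables may be viewed as the edges of a graph and the constraints as its nodes. A convex function of the number of chosen edges at a node is pairable: pair each added edge with a removed edge as far as possible, and leave the others single. Penalized versions of weighted matching, $b$-matching and edge cover on graphs of bounded degree are therefore in case (a).

(2) At a node of degree three, charge one unit unless the number of chosen edges is $0$, $1$ or $3$. This function is not pairable, but (1.5) fails, so $d^*\le16$. If the permitted numbers are $0$ and $3$, then (1.5) holds and the depth is linear.

(3) When $q\ge3$, every family with a genuine interaction fans out (Lemma 2.1). This covers the usual formulations of maximum cut and of penalized independent set.

In §2 we state and prove Theorem 4. It is used in §3 to prove Theorem 1(a). Theorems 1(b) and 2 are proved in §4, and Theorem 3 in §5.

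## 2. Short improving moves.

### 2.1. *Theorem statement and preparations.*

By adding large unary costs we can confine any variable, at all minimizers, to a chosen subset of $D$. We then say that the variable is *restricted* to that subset, or *pinned* if the subset has one element.

**LEMMA 2.1.** *If $q\ge3$ and $(\Gamma,q)$ does not fan out, then each $f\in\Gamma$ is a sum of functions of one argument.*

**PROOF.** Otherwise we can pin all but two arguments of some $f$, and find $a\neq a'$ and $b\ne b'$ with $f(a,b)+f(a',b')<f(a,b')+f(a',b)$. Suitable unary costs make $(a,b)$ and $(a',b')$ the only minimizers. Take three copies that share their first variable. Their sum has exactly two minimizers, and these differ in the three second variables. ∎

For $q\ge3$ the constraints in case (a) can thus be absorbed into the unary costs. We therefore assume $q=2$ in this section and the next. Let $r\ge1$ bound the number of arguments of the members of $\Gamma$, and put

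$$\omega=q\sigma+W+2.$$

Two variables are adjacent if they occur in a common constraint. The *box* $[x,y]$ is the set of states $z$ with $z_i\in\{x_i,y_i\}$ for all $i$.

**THEOREM 4.** *Suppose that $(\Gamma,2)$ does not fan out. Let $0<\gamma\le1$, and set*

$$L=\lceil20\omega/\gamma\rceil,\qquad k=4(r+1)^{2L+2}.$$

*If $V$ has weight at most $W$ and $V(y)<V(x)-2\gamma|x-y|$, then some $z\in[x,y]$ differs from $x$ on a nonempty connected set of at most $k$ variables and satisfies $V(z)<V(x)-\gamma|x-z|$.*

Changes of cost add over connected components, so we may disregard the word "connected." Suppose, for a contradiction, that there is no such $z$. Then the function

$$U(z)=V(z)-V(x)+2\gamma|x-z|$$

satisfies $U(y)<0$, while $U(z)\ge\gamma|x-z|$ for all $z\in[x,y]$ with $|x-z|\le k$.

We extend $U$ by letting the two slots of a variable take different values. Give a dummy slot to each variable that has none, and let each unary cost be read from the first slot of its variable. Let $\Sigma$ be the set of slots of the variables on which $x$ and $y$ differ. For $Z\subset\Sigma$, let $F(Z)$ be the value of $U$ when the slots in $Z$ take their values from $y$ and all others take their values from $x$. Then $F(\varnothing)=0$, and adding or removing one slot changes $F$ by at most $\omega$.

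A variable is *broken* in $Z$ if it has two slots and exactly one of them lies in $Z$. Call $Z$ *small* if $|Z|\le k$. If $Z$ is small and breaks no variable, it involves at least $|Z|/2$ variables, so

$$F(Z)\ge\gamma|Z|/2. \tag{2.1}$$

If $Z$ is small and breaks at most three variables, we may remove their slots and apply (2.1). This gives

$$F(Z)\ge\gamma|Z|/2-4\omega. \tag{2.2}$$

Make $\Sigma$ a graph by joining slots that belong to the same constraint or to the same variable. Its degrees are at most $r$, and $F$ is additive over disjoint sets with no edge between them. Two variables are *far apart* if each slot of one is at distance greater than $2L+1$ from each slot of the other.

### 2.2. *Proof of Theorem* 4.

We will consider a smallest set that is large, optimal among its subsets, and attached at no more than two places. We then attach it at a third place. Either a smaller such set appears, or we obtain fan-out.

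A *critical pair* $(Y,M)$ consists of a set $Y\subset\Sigma$ and a set $M$ of at most two variables with the following properties:

- $|Y|>k$.
- The variables in $M$ are far apart, and each has a slot in $Y$.
- Every variable broken in $Y$ belongs to $M$.
- $F(Y)<F(Z)$ for every proper subset $Z$ of $Y$ that agrees with $Y$ on the slots of $M$ and breaks no variable outside $M$.

Critical pairs exist. Among the sets that break no variable, take an inclusion-minimal minimizer $Y$ of $F$, and take $M=\varnothing$. Since $F(Y)\le U(y)<0$, (2.1) shows that $|Y|>k$.

Fix a critical pair with $|Y|$ least. At most $k$ slots lie within distance $2L+2$ of two given variables. Hence we can enlarge $M$ to a set of three *marked* variables that are pairwise far apart and each have a slot in $Y$. Let $B_1,B_2,B_3$ be their sets of slots in $Y$, and let $B=B_1\cup B_2\cup B_3$. For $S\subset B$ define

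$$\mathcal A(S)=\{Z\subset Y:\ Z\cap B=S,\ Z\text{ breaks no unmarked variable}\},$$

$$G(S)=\min_{Z\in\mathcal A(S)}F(Z),\qquad g(S)=\min_{Z\in\mathcal A(S),\ Z\text{ small}}F(Z).$$

Both minima exist, because $S\in\mathcal A(S)$.

**LEMMA 2.2.** $g(S)=g(S\cap B_1)+g(S\cap B_2)+g(S\cap B_3)$.

**PROOF.** Let $Z$ attain $g(S)$. Then $F(Z)\le F(S)\le6\omega$, so $|Z|\le L$ by (2.2). A component of $Z$ that misses $B$ breaks no variable. It has positive cost by (2.1) and could be deleted, so there is no such component. As the marked variables are far apart, each component meets exactly one $B_i$. The union of the components meeting $B_i$ is a small member of $\mathcal A(S\cap B_i)$. This proves the inequality "$\ge$".

Conversely, let $Z_i$ attain $g(S\cap B_i)$. By what was just shown, $Z_i$ has at most $L$ slots, all within distance $L$ of $B_i$. The three sets are therefore disjoint, with no edges between them. Their union belongs to $\mathcal A(S)$ and has at most $3L\le k$ slots. This proves "$\le$". ∎

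Call $S$ *bad* if $G(S)<g(S)$. The set $B$ is bad, because criticality makes $Y$ the unique minimizer over $\mathcal A(B)$, and $Y$ is not small. Let $S$ be an inclusion-minimal bad set.

**LEMMA 2.3.** *$S$ is disjoint from at least one of $B_1,B_2,B_3$.*

**PROOF.** Suppose that $s_i\in S\cap B_i$ for $i=1,2,3$, and let $J$ range over the subsets of $\{s_1,s_2,s_3\}$. Put $\eta=g(S)-G(S)>0$. By minimality, $G(S\setminus J)=g(S\setminus J)$ whenever $J\ne\varnothing$. By Lemma 2.2, the function

$$\ell(J)=g(S\setminus J)+\eta|J|/3$$

is a sum of three terms, each depending on the membership of one $s_i$ in $J$. Moreover,

$$G(S\setminus J)-\ell(J)=\begin{cases}-\eta&\text{if }|J|=0\text{ or }3,\\ -\eta|J|/3&\text{if }|J|=1\text{ or }2.\end{cases} \tag{2.3}$$

Form a new instance from $U$ as follows. Replace each marked variable by separate variables, one for each of its slots. Pin the slots in $S\setminus\{s_1,s_2,s_3\}$ to their values in $y$. Pin the slots in $B\setminus S$, and all slots outside $Y$, to their values in $x$. Restrict each remaining variable to its two values in $x$ and $y$. Finally subtract $\ell$, which amounts to adding unary costs at the three ports $s_1,s_2,s_3$.

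By (2.3), the minimizers of this instance show exactly two patterns on these ports, and the patterns differ at all three. Every other pattern costs at least $\eta/3$ more. A sufficiently small generic change in the unary costs makes the best state for each of the two patterns unique. A small unary cost at $s_1$ then restores the tie between them. The result has exactly two minimizers, which differ in three ports. This contradicts the hypothesis of the theorem. ∎

Now let $Y'$ be an inclusion-minimal minimizer of $F$ over $\mathcal A(S)$, and let $M'$ be the set of marked variables that have a slot in $S$. Since $S$ is bad, $|Y'|>k$. By Lemma 2.3, $|M'|\le2$ and $Y'$ is a proper subset of $Y$. Every variable broken in $Y'$ lies in $M'$. A proper subset of $Y'$ that agrees with it on $M'$ and breaks no variable outside $M'$ belongs to $\mathcal A(S)$, and so has larger cost. Hence $(Y',M')$ is critical, contrary to the choice of $Y$. Theorem 4 is proved. ∎

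## 3. Annealing without fan-out.

### 3.1. *Upper bounds on depth.*

If $V(x)>V^*+\epsilon n$, apply Theorem 4 with $y$ optimal and $\gamma=\epsilon/2$. Making the resulting changes one at a time shows that the depth of $x$ is at most $\omega k$. This is the first bound in (1.2).

For the second, we may assume that $n$ is large. Use the constants of Theorem 4 for the weight $W+3$, and take $\gamma=C'/\log n$ with $C'$ so large that $k\le\sqrt n$. Let $y$ be optimal and put $V'(z)=V(z)+3\gamma|z-y|$. Every $z\ne y$ satisfies

$$V'(y)\le V(z)<V'(z)-2\gamma|z-y|.$$

So from every $z\ne y$, a change of at most $k$ variables lowers $V'$. Repeating such changes leads from $x$ to $y$. Along the way,

$$V\le V'\le V'(x)+\omega k\le V(x)+3\gamma n+\omega\sqrt n.$$

This completes the proof of (1.2).

### 3.2. *Upper bound on running time.*

Assume $\epsilon\le1$, put $\gamma=\epsilon/8$, and take $k$ from Theorem 4. Call $(x,z)$ an *improving pair* if the two states differ on a connected set of at most $k$ variables and $V(z)<V(x)-\gamma$. Let $I(x)$ be the number of improving pairs that start at $x$.

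**LEMMA 3.1.** $V(x)-V^*\le2\gamma n+\omega kI(x)$.

**PROOF.** At most $kI(x)$ variables are changed by improving pairs starting at $x$. Let $y$ agree with $x$ on these variables and with an optimal state elsewhere. Then $V(y)\le V^*+\omega kI(x)$. No improving pair starting at $x$ ends in $[x,y]$, so Theorem 4 gives $V(y)\ge V(x)-2\gamma n$. ∎

Let $P$ be the transition matrix at temperature $T$. It is reversible for the distribution $\pi\propto e^{-V/T}$. For a distribution $\mu$ with density $h=\mu/\pi$, define

$$\Phi(\mu,T)=E_\mu[V]-V^*+T\sum_x\mu(x)\log\big(|D|^n\mu(x)\big),$$

$$\mathcal E=\sum_{|u-v|=1}\min\{\pi(u),\pi(v)\}\big(\sqrt{h(u)}-\sqrt{h(v)}\big)^2,$$

where the last sum is over ordered pairs. The sum in $\Phi$ lies between $0$ and $n\log|D|$. In particular, lowering $T$ cannot increase $\Phi$. The next inequality is of a standard type; compare [15].

**LEMMA 3.2.** $\Phi(\mu,T)-\Phi(\mu P,T)\ge T\mathcal E/(n|D|^2)$.

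**PROOF.** Up to a term depending only on $T$, $\Phi$ equals $T\sum_u\pi(u)h(u)\log h(u)$. The density of $\mu P$ is $Ph$. Since $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$, the decrease of $\Phi$ is at least

$$T\sum_u\pi(u)\sum_vP(u,v)\big(\sqrt{h(v)}-\sqrt{Ph(u)}\big)^2.$$

The inner sum is at least the variance of $\sqrt h$ under $P(u,\cdot)$. That variance is at least

$$P(u,u)\sum_vP(u,v)\big(\sqrt{h(v)}-\sqrt{h(u)}\big)^2.$$

Finally, $P(u,u)\ge1/|D|$, and $\pi(u)P(u,v)=\min\{\pi(u),\pi(v)\}/(n|D|)$ when $|u-v|=1$. ∎

Join the states of each improving pair $(x,z)$ by changing the variables in order of index. Every state on this path has cost at most $V(x)+\omega k$. By the Cauchy–Schwarz inequality, the quantity

$$\pi(x)\big(\sqrt{h(x)}-\sqrt{h(z)}\big)^2$$

is at most $ke^{\omega k/T}$ times the contribution of the path to $\mathcal E$. On the other hand, $(a-b)^2\ge a^2/2-b^2$ shows that it is at least $\mu(x)/2-e^{-\gamma/T}\mu(z)$.

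Let $A$, independent of $n$, bound the number of ways to choose a connected set of at most $k$ variables containing a given variable, together with two assignments to that set. Each ordered pair $(u,v)$ lies on at most $A$ of the paths, and each state ends at most $An$ of them. Summing over improving pairs gives

$$kAe^{\omega k/T}\mathcal E\ge\tfrac12E_\mu[I]-Ane^{-\gamma/T}. \tag{3.1}$$

Put $a=\epsilon/(16\omega k^2A|D|^2)$. Choose $c\ge\omega k+1$ so large that $ac>\omega+1$, and so that $T\le1/c$ implies

$$T\log|D|\le\epsilon/2,\qquad Ae^{-\gamma/T}\le\epsilon/(16\omega k).$$

Suppose that $T\le1/c$ and $\Phi>\epsilon n$. Then $E_\mu[V]-V^*>\epsilon n/2$, and Lemma 3.1 gives $E_\mu[I]\ge\epsilon n/(4\omega k)$. By (3.1) and Lemma 3.2, one step lowers $\Phi$ by at least

$$aTe^{-\omega k/T}\ge ae^{-c/T},$$

where we used $T\ge e^{-1/T}$.

When the temperature first satisfies $T\le1/c$, we have $\Phi\le(\omega+1)n$. If $\Phi$ stayed above $\epsilon n$ through sweep $m$, then by (1.3) it would fall by at least $acn>(\omega+1)n$. This is impossible, as $\Phi\ge0$. Since $\Phi$ never increases and bounds $E[V]-V^*$ from above, Theorem 1(a) follows. ∎

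## 4. How fan-out makes deep cups.

### 4.1. *The construction.*

Fix an instance that exhibits fan-out, and call it the *gadget*. Let it have $\nu$ variables, and minimizers $a$ and $b$ that differ at ports $1,2,3$. Normalize its minimum to zero, and let $\eta>0$ be its next smallest value.

There is a constant $h_0>0$ with the following property. For every large even $m$, some cubic bipartite graph on $m$ nodes has at least $h_0|Q|$ edges leaving each set $Q$ of at most $m/2$ nodes (see [7]). Such a graph has a proper edge coloring with colors $1,2,3$.

Given $n$, take $m=2\lfloor n/(2\nu+2|D|)\rfloor$ and place a copy of the gadget at every node. For each edge of color $i$, identify port $i$ of the two copies at its ends. Bring the number of variables up to $n$ with *dummy* variables that fill no slots. Each dummy has a preferred value, and each value in $D$ is preferred by at least $m$ dummies. Charge

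$$\kappa=\frac{\eta}{\nu(1+3/h_0)}$$

for each dummy that is not at its preferred value. Let $V_0$ be the total cost. Let $\alpha$ and $\beta$ be its two states of zero cost, in which all copies are in state $a$ or all are in state $b$.

**LEMMA 4.1.** $V_0(z)\ge\kappa\min\{|z-\alpha|,|z-\beta|\}$.

**PROOF.** Suppose that $e$ copies are in neither state $a$ nor state $b$. They cost at least $\eta e$. A copy in state $a$ cannot be adjacent to a copy in state $b$. Hence at most $3e$ edges leave the smaller of these two classes, and that class has at most $3e/h_0$ members. Apart from the dummies, $z$ is thus within distance $\nu(1+3/h_0)e$ of $\alpha$ or $\beta$. Each misplaced dummy adds one to the distance and $\kappa$ to the cost. ∎

Let $\Delta=|\alpha-\beta|$. Since $\Delta\ge3m/2$, the ratios $\Delta/n$ and $m/n$ are bounded away from zero. For a constant $0<\rho\le1/4$, to be chosen in §4.2, put

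$$\tau=\kappa\rho/2,\qquad V(z)=V_0(z)+\tau|z-\beta|.$$

This is an instance of bounded weight, with $V^*=0$ and $V(\alpha)=\tau\Delta$. Lemma 4.1 and the triangle inequality give

$$V(z)-V(\alpha)\ge\tfrac12\kappa|z-\alpha|\quad\text{if }|z-\alpha|\le|z-\beta|, \tag{4.1}$$

and $V(z)\ge\kappa|z-\beta|$ otherwise. So every state of cost at most $V(\alpha)+\tau\Delta$ lies in one of the Hamming balls $\mathcal B_\alpha,\mathcal B_\beta$ of radius $\rho\Delta$ about $\alpha$ and $\beta$. Also, $\alpha$ minimizes $V$ on $\mathcal B_\alpha$. No single change leads from one ball to the other, so the depth of $\alpha$ exceeds $\tau\Delta$.

### 4.2. *Proof of Theorem* 1, *Part b*.

We first prove the time bound. For a constant $T_*>0$, set

$$w(z)=e^{(V(z)-V(\alpha))/T_*},\qquad \Lambda=\sum_zw(z),\qquad \|\mu\|_p=\Big(\sum_z\mu(z)^pw(z)\Big)^{1/p}.$$

At temperature $T$ use the exponent $p=1+T/T_*$. Then $w$ is proportional to $\pi^{1-p}$, so by Jensen's inequality a step at temperature $T$ does not increase $\|\mu\|_p$. When the exponent drops from $p$ to $p'$, Hölder's inequality gives

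$$\|\mu\|_{p'}\le \Lambda^{1/p'-1/p}\|\mu\|_p.$$

The initial norm is one, and $\Lambda\ge1$. These factors telescope, so the law $\mu_t$ of $X_t$ has norm at most $\Lambda^{T_0/T_*}$ at all times.

Let $\mathcal R$ be the set of states at distance $\lfloor\Delta/2\rfloor$ from $\alpha$. By (4.1), $V-V(\alpha)\ge\kappa\Delta/5$ on $\mathcal R$. If $T_0\le T_*$, then $p\le2$, and hence

$$P[X_t\in\mathcal R]\le|D|^n\,e^{-\kappa\Delta/(10T_*)}\,\Lambda^{T_0/T_*}.$$

Choose $T_*$ so that the first two factors have product at most $e^{-2n}$. Since $\log\Lambda=O(n)$, we can then choose $T_0$ so that the third is at most $e^n$. The probability of visiting $\mathcal R$ within $e^{n/2}$ steps is now at most $e^{-n/2}$. Until such a visit, $V(X_t)\ge V(\alpha)$ by (4.1). This proves (i).

For (ii), permute the variables by a uniformly random permutation $\psi$. Fix $z\in\mathcal B_\alpha$ and $z'\in\mathcal B_\beta$. They differ in at least $\Delta/2$ places. So for some $d\in D$, at least $\Delta/(2|D|)$ indices satisfy $z_i=d\ne z'_i$. If $\rho$ is small, at least $m/2$ dummies satisfy $z_i=z_i'=d$. Both numbers are at least $\theta n$, for a constant $\theta>0$ independent of $\rho$.

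Given $\psi z$, the images of the indices of the first kind form a uniformly random subset, of fixed size, of the positions where $\psi z$ equals $d$. There are at least $2^{\theta n}$ such subsets. Therefore

$$P[\psi z'\in N(\psi z)]\le e^{\delta n}2^{-\theta n}.$$

Choose $\rho$ so small that $|\mathcal B_\alpha||\mathcal B_\beta|\le2^{\theta n/2}$. Then choose $\delta<\theta(\log2)/2$ with $\delta n<\tau\Delta$. By the union bound, for some $\psi$ no move of $N$ leads from $\psi\mathcal B_\alpha$ to $\psi\mathcal B_\beta$. The permuted instance and the state $\psi\alpha$ have the required property. ∎

### 4.3. *Proof of Theorem* 2.

The unary costs that make $a$ and $b$ the only minimizers are described by one rational equation and finitely many strict rational inequalities. We may therefore take them to be rational.

Two of the three ports have the same value in $a$. Join two copies of the gadget at the remaining port. The new gadget has exactly two minimizers, and it has four ports that read $0000$ in one minimizer and $1111$ in the other. Its minimum is zero and its other values are at least $\eta$.

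A function on a Boolean cube that is not submodular violates submodularity on some two-dimensional face. Pinning its other arguments and adding unary costs thus produces the interaction $Jst$ between two variables $s,t$, with $J>0$.

Given a cubic graph, place a copy of the new gadget at each node. Assign three of its four ports to the incident edges, and join the two ports of each edge by the interaction $Jst$. Give the fourth port $s$ of each copy the additional cost $-\lambda s$, where $\lambda=\min\{\eta,J\}$. Let $\iota$ be the independence number of the graph. A largest independent set gives $V^*\le-\lambda\iota$.

Conversely, in any state let $Q$ be the set of copies that are in the minimizer reading $1111$, and let $e(Q)$ count the edges within $Q$. Every other copy contributes a nonnegative cost. Hence

$$V\ge-\lambda|Q|+Je(Q)\ge-\lambda(|Q|-e(Q))\ge-\lambda\iota.$$

So $V^*=-\lambda\iota$. For some $\delta_0>0$ it is NP-hard to estimate $\iota$ within $\delta_0m$ on cubic graphs with $m$ nodes [1]. Our instance has bounded weight and $O(m)$ variables, so the theorem follows. ∎

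## 5. Proof of Theorem 3.

### 5.1. *Proof of Part a*.

We use the complementary states of Jerrum and Sinclair [8]. Condition (1.4) is a zero-temperature analogue of McQuillan's windability [14].

Let $y$ be optimal. In each constraint, partition the slots where $x$ and $y$ differ as in (1.4). Form a multigraph $H$ whose nodes are the blocks and whose edges are the variables on which $x$ and $y$ differ. A variable with fewer than two slots receives new leaves as its missing ends. Then $H$ consists of paths and cycles.

Change the variables from $x$ to $y$, one component at a time, in order along each component. Let $U$ be the set changed so far. At every stage $U$ splits at most two blocks. The unary costs of $x^U$ and $y^U$ have the same sum as those of $x$ and $y$. Therefore

$$V(x^U)+V(y^U)\le V(x)+V(y)+4\sigma. \tag{5.1}$$

Since $V(y^U)\ge V(y)$, the cost along the way never exceeds $V(x)+4\sigma$. ∎

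### 5.2. *Proof of Part b*.

Suppose that (1.5) holds. It is unaffected by adding unary costs, so after relabeling values we may assume $a=000$ and $f(a)=f(\bar a)=0$. Let $e_1,e_2,e_3$ be the unit vectors. Condition (1.5) says that each interval $(-f(e_i),f(\bar e_i))$ is nonempty and that

$$-\sum_i f(e_i)<0<\sum_i f(\bar e_i).$$

We can thus choose $t_i$ in these intervals with $\sum t_i=0$. Then $000$ and $111$ are the only minimizers of $f(s)+\sum t_is_i$, which is fan-out.

Now suppose that (1.5) always fails. We will prove $d^*\le16\sigma$, which excludes fan-out by Theorem 1(b). Given a nonoptimal $x$, let $y$ be a nearest state with $V(y)<V(x)$. Let $K$ be the set of variables where they differ, and identify each $U\subset K$ with the state $x^U$. Then $V(x^U)\ge V(x)$ for all $U\ne K$.

In each constraint $f$, partition the slots where $x$ and $y$ differ as follows.

- If there are at most two, they form one block.
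- If there are three, and some other pair of opposite points has total cost at most $f(x)+f(y)$, use that pair to split them into blocks of sizes one and two. Then (1.4) holds.
- Otherwise they form one block of size three. Since (1.5) fails, one parity class has mean cost at most $(f(x)+f(y))/2$. Call the block *odd* or *even* according to the parity of the number of changed slots in that class.

Define $H$ as in §5.1. Call $U$ *regular* if its degree in $H$ lies in $\{0,2\}$ at each node of degree two, in $\{0,1,3\}$ at each odd node, and in $\{0,2,3\}$ at each even node.

**LEMMA 5.1.** *If a random regular set $U$ contains every edge with the same probability, then $U\in\{\varnothing,K\}$ almost surely.*

**PROOF.** Mixing with $\varnothing$ or $K$, we may assume that the probability is $1/2$. We check that each term of $V$ has expectation at most the mean of its values at $x$ and $y$.

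This is clear for unary costs and for constraints with a single block of size at most two. If a constraint has two blocks, complementary local patterns are equally likely, so (1.4) applies. At a block of size three, the possible patterns are the four points of the parity class and one further point. The four points are affinely independent. So if the further point has probability $t$, the local law is $2t$ times the uniform law on $\{x,y\}$ plus $1-2t$ times the uniform law on the class. Nonnegativity gives $t\le1/2$, and the bound follows.

Thus $E[V(x^U)]\le(V(x)+V(y))/2$. This forces $P[U=K]\ge1/2$, and the marginals then force $P[U=\varnothing]=1/2$. ∎

The shapes that remain possible in the next lemma resemble the basic factors of Shao and Živný [18].

**LEMMA 5.2.** *$H$ has at most six nodes of degree three.*

**PROOF.** The graph $H$ is connected, since otherwise we could choose its components independently and contradict Lemma 5.1. Suppress its nodes of degree two.

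We use the following fact. In a connected bridgeless multigraph, prescribe the parity of every degree, with an even number of odd prescriptions. The edge sets with these parities form a coset of the cycle space, and a uniformly chosen one contains each edge with probability $1/2$. We call it a *random parity set*.

Delete the bridges of $H$, and consider a remaining component with $p$ nodes of degree three and $j\ge2$ incident bridges. Merge the far ends of these bridges into one node, and prescribe its parity so that the total is even. The resulting graph is bridgeless, and its cycle space has dimension $(p+j)/2\ge2$. Take a random parity set, and give all edges beyond each bridge the value of that bridge. This regular set has at least four possible values, contrary to Lemma 5.1. Hence each component meets at most one bridge, and $H$ has at most one bridge.

If there is a bridge, consider either side of it that is not a leaf. Give the bridge, the other side, and the two remaining edges at the node of attachment a common value. This suppresses that node and leaves a circle or a bridgeless cubic multigraph $H'$. If there is no bridge, take $H'=H$. Regular sets of $H'$ extend to regular sets of $H$, so Lemma 5.1 applies to them. It suffices to show that $H'$ has at most two nodes.

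Suppose that it has at least four. If the number of odd nodes is even, a random parity set contradicts Lemma 5.1. So this number is odd. If $H'$ has a cut of two edges, one side contains an even number of odd nodes. Give the cut and the whole other side a common value. This leaves a smaller bridgeless cubic multigraph, in which a random parity set again gives a contradiction. So $H'$ is 3-edge-connected, and deleting any node leaves a connected bridgeless graph.

For each node $v$, define a random regular set $U_v$. Exclude all three edges at $v$ if $v$ is odd, and include all three if $v$ is even. The parities required at the other nodes can then be met; meet them by a random parity set of $H'-v$. Now pick uniformly from the following list:

- $U_v$, for every node $v$;
- $\{e\}$, for every edge $e$ joining two odd nodes;
- the complement of $\{e\}$, for every edge $e$ joining two even nodes.

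All these sets are regular. Let $H'$ have $p$ nodes and $l$ edges joining two even nodes. The first group covers an edge with total probability $p/2-1$, $p/2$ or $p/2+1$, according as it has two, one or no odd ends. The other two groups add $l+1$, $l$ or $l-1$, respectively. Every edge is therefore included with the same probability. But $U_v$ has unequal marginals, so it is not always empty or full. This contradicts Lemma 5.1. ∎

Finally, cut $H$ at its nodes of degree three, and change the variables along the resulting paths and cycles in turn. At every stage, the inequality in (1.4) can fail only at the six or fewer blocks of size three and at two split blocks of size two. Each failure costs at most $2\sigma$. So (5.1) holds with $16\sigma$ in place of $4\sigma$. Since $y$ minimizes $V$ on $[x,y]$, the depth of $x$ is at most $16\sigma$. ∎
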